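# A necessary and sufficient condition for Halpern's iteration in Hilbert space and in $L_p[0,1]$, $1<p<\infty$, with an application to forward-backward splitting

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which parameters $\beta_n\in[0,1)$ make Halpern's iteration $x_{n+1}=\beta_nu+(1-\beta_n)Tx_n$ convergent. Let $E$ be a real Hilbert space of dimension at least two, or $L_p[0,1]$ with $1<p<\infty$. The iteration converges strongly to a fixed point, for every nonexpansive $T:E\to E$ that has one and for all $u,x_1$, if and only if it does so for the rotations of the Euclidean plane. This amounts to $\sum\beta_n=\infty$ together with an explicit cancellation condition on the sums $\sum\beta_k\zeta^k$, $|\zeta|=1$, $\zeta\ne1$. If $\{\beta_n\}$ is within constant factors of a nonincreasing sequence, the same conditions suffice in every uniformly convex and uniformly smooth Banach space. In these settings, adding the cancellation condition also corrects the convergence theorem of Dechboon, Adamu and Kumam for a relaxed inertial forward-backward algorithm. Whenever the condition is violated, that theorem fails in the Euclidean plane.

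**Keywords:** Halpern iteration; nonexpansive mapping; accretive operator; splitting method; positive definite function

**Mathematics Subject Classification:** 47H09, 47J26, 47H06, 47H25

## 1. Introduction

Let $A:E\to E$ and $B:E\to2^E$ be accretive operators on a real Banach space. We are interested in the inclusion

$$0\in(A+B)x. \tag{1.1}$$

Under the usual hypotheses, its solutions are the fixed points of the nonexpansive map $T=(I+\lambda B)^{-1}(I-\lambda A)$. Many strongly convergent methods for (1.1) are built on Halpern's iteration

$$x_{n+1}=\beta_nu+(1-\beta_n)Tx_n,\qquad n\ge1. \tag{1.2}$$

In 1967, Halpern [9] showed that convergence for all nonexpansive maps on a Hilbert space requires

$$\beta_n\to0,\qquad \sum_n\beta_n=\infty. \tag{1.3}$$

His sufficient conditions were much stronger. The gap was narrowed by Lions [12], Reich [16], Wittmann [21], Shioji and Takahashi [18] and Xu [23]; see the survey [14]. Cho, Kang and Zhou [5] combined the main sufficient conditions as follows.

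**Theorem 1.1.** *Let $T$ be a nonexpansive self-map of a closed convex subset of a uniformly smooth Banach space, and let $T$ have a fixed point. If (1.3) holds and*

$$|\beta_{n+1}-\beta_n|\le o(\beta_{n+1})+\sigma_n,\qquad \sigma_n\ge0,\quad\sum_n\sigma_n<\infty, \tag{1.4}$$

*then (1.2) converges strongly to a fixed point.*

For averaged maps, (1.3) alone is enough [4, 19]. For general nonexpansive maps it is not, as Suzuki showed [20]. Recent work such as [3, 10] studies rates for particular choices of the parameters. To our knowledge, no necessary and sufficient condition has been found, even in Hilbert space.

For problem (1.1), Dechboon, Adamu and Kumam [7] proposed the scheme

$$\begin{cases}y_n=x_n+\alpha_n(x_n-x_{n-1}),\\ v_n=\beta_nu+(1-\beta_n)(I+\lambda_nB)^{-1}(y_n-\lambda_nAy_n),\\ x_{n+1}=(1-\theta_n)x_n+\theta_n\big(\gamma_ny_n+(1-\gamma_n)v_n\big).\end{cases} \tag{1.5}$$

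Their Theorem 3.1 asserts strong convergence with no condition on $\{\beta_n\}$ beyond (1.3).

**Remark 1.1.** The hypotheses of [7] require $\gamma_n\to0$. They also allow $\theta_n\to1$ and allow $\lambda_n$ to approach the largest admissible step. All averaging can then disappear, so (1.5) contains (1.2) up to summable errors. Deciding when their theorem holds therefore leads to the following question.

**Question 1.** *For exactly which sequences $\{\beta_n\}$ do (1.2) and (1.5) always converge?*

For a finite interval $I$ of integers, write $\beta(I)=\sum_{k\in I}\beta_k$. Let $\mathbb T$ be the unit circle. Our condition is

$$\lim_{n\to\infty}\ \sup_{I\subset[n,\infty),\ \beta(I)\le1}\ \Big|\sum_{k\in I}\beta_k\zeta^k\Big|=0\qquad\text{for each }\zeta\in\mathbb T\setminus\{1\}. \tag{R}$$

No uniformity in $\zeta$ is required. Taking one-point intervals shows that (R) implies $\beta_n\to0$. We prove the following.

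1. In a Hilbert space of dimension at least two, and in $L_p[0,1]$ for $1<p<\infty$, iteration (1.2) converges to a fixed point for all nonexpansive self-maps of the space that have one exactly when $\sum\beta_n=\infty$ and (R) holds. Sufficiency holds in every $L_p(\mu)$, $1<p<\infty$. In Hilbert space, and for $p\le2$, it holds on every closed convex domain.
2. If $\{\beta_n\}$ is within constant factors of a nonincreasing sequence, the same conditions characterize convergence over the whole class of uniformly convex and uniformly smooth spaces.
3. In these settings, adding (R) makes the theorem of [7] true. If (R) fails, that theorem fails in the Euclidean plane.

Earlier proofs use (1.4) to show that $x_{n+1}-x_n\to0$, and (R) gives no comparable estimate. We instead compare the present part of the trajectory with an average of its distant future, both forwards and backwards in time. The proof borrows generalized limits from [16, 18], the spectral argument of the linear weighted ergodic theorem [1], and Schoenberg's embedding [17]. Condition (R) has the form of the Kushner–Clark noise condition [11].

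Section 2 collects the tools. Section 3 proves the main results, and Section 4 gives examples.

## 2. Preliminaries

Throughout, $E$ is a uniformly convex and uniformly smooth real Banach space. Its dual has the same two properties. The normalized duality map $J$ is single-valued and uniformly continuous on bounded sets, and $\|\cdot\|^2$ is uniformly convex on bounded sets [22]. We write $B(z,R)$ for a closed ball and $F(T)$ for the fixed point set of $T$.

By uniform convexity, for $R,\varepsilon>0$ there is $\delta>0$ such that

$$\|(1-t)a+tb\|\le\max\{\|a\|,\|b\|\}-\delta t(1-t) \tag{2.1}$$

for $t\in[0,1]$ and $a,b\in B(0,R)$ with $\|a-b\|\ge\varepsilon$. By uniform smoothness, for $R>0$ there is a function $\varrho$ with $\varrho(0+)=0$ such that

$$0\le\|x+t\eta\|^2-\|x\|^2-2t\langle\eta,Jx\rangle\le2t\varrho(t) \tag{2.2}$$

for $x,\eta\in B(0,R)$ and $0<t\le1$. We also use the subgradient inequality $\|a+b\|^2\le\|a\|^2+2\langle b,J(a+b)\rangle$.

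**Lemma 2.1.** [16] *Let $C\subset E$ be closed and convex, let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$, and let $u\in C$. The solutions of $z_t=tu+(1-t)Tz_t$ converge strongly as $t\downarrow0$ to a point $Qu\in F(T)$.*

The next lemma restates the standard estimate used in [18].

**Lemma 2.2.** *In the setting of Lemma 2.1, let $z=Qu$ and $R,\eta>0$. There are $N>0$ and a bounded function $\psi$ on $C\cap B(z,R)$ such that, for $x,x'$ in that set,*

$$\langle u-z,J(x'-z)\rangle\le\eta+\psi(x)-\psi(x')+N\|x'-Tx\|.$$

*In particular, $\langle u-z,J(p-z)\rangle\le0$ for $p\in F(T)$.*

*Proof.* Put $d=\|x'-Tx\|\le2R$. Apply the subgradient inequality to $z_t-x'=(1-t)(Tz_t-x')+t(u-x')$ to get

$$2t\langle u-z_t,J(x'-z_t)\rangle\le(1-t)^2(\|z_t-x\|+d)^2-(1-2t)\|z_t-x'\|^2.$$

Let $\psi=(1-t)^2\|z_t-\cdot\|^2/(2t)$. After division by $2t$, the right side is at most $\psi(x)-\psi(x')+\frac t2\|z_t-x'\|^2+N_td$ for a constant $N_t$. Now choose $t$ small, using Lemma 2.1 and the uniform continuity of $J$. ∎

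**Lemma 2.3.** *Let $\{\beta_n\}\subset[0,1)$ satisfy (1.3), and let real sequences satisfy $a_{n+1}\le(1-\beta_n)a_n+\sigma_n$. Suppose that for every $\eta>0$ we have $\sum_{k\in I}\sigma_k\le\eta$ whenever $\beta(I)\le1$ and $\min I$ is large enough. Then $\limsup a_n\le0$.*

*Proof.* Fix $\eta$ and consider only large indices. Since $\beta_k\le1/2$, any interval $I$ splits into at most $2\beta(I)+1$ intervals of mass at most $1$. So if $a_k>3\eta$ throughout $I=[n,n')$, then $a_{n'}\le a_n+\eta-\eta\beta(I)$. Consequently $a_n\le3\eta$ infinitely often. The term after such an index is at most $4\eta$, and the subsequent terms stay at most $5\eta$ until the next such index. ∎

**Remark 2.1.** Define $s_0(\zeta)=0$ and $s_n(\zeta)=(1-\beta_n)s_{n-1}(\zeta)+\beta_n\zeta^n$. If $\sum\beta_n=\infty$, then (R) holds if and only if $s_n(\zeta)\to0$ for every $\zeta\in\mathbb T\setminus\{1\}$. One direction is Lemma 2.3, applied to $\pm\operatorname{Re}s_n$ and $\pm\operatorname{Im}s_n$. The other follows from

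$$\sum_{k=n}^{n'}\beta_k\zeta^k=s_{n'}-s_{n-1}+\sum_{k=n}^{n'}\beta_ks_{k-1}.$$

A normed space $V$ has *negative type* if there is a map $\Phi$ from $V$ into a real Hilbert space with $\langle\Phi(x),\Phi(y)\rangle=e^{-\|x-y\|}$.

**Lemma 2.4.** [17] *Hilbert spaces and the spaces $L_p(\mu)$, $1\le p\le2$, have negative type.*

The following lemma lets us pass to the dual space when $p>2$. Part (i) uses an argument of the kind found in [15].

**Lemma 2.5.** *For $R,\varepsilon>0$ there is $N>0$ with the following property. Let $S:E\to E$ be nonexpansive with $S0=0$, let $x,y,x',y'\in B(0,R)$, and put*

$$\delta=\|x'-Sx\|+\|y'-Sy\|+\big|\|x\|-\|x'\|\big|+\big|\|y\|-\|y'\|\big|,\qquad\Delta=\langle y',Jx'\rangle-\langle y,Jx\rangle.$$

*Then*

(i) $\Delta\ge-\varepsilon-N\delta$;

(ii) $\|Jx-Jy\|\le\|Jx'-Jy'\|+\varepsilon+N(\delta+|\Delta|)$.

*Proof.* All these quantities are bounded. It therefore suffices to take a sequence of data with $\delta\to0$ and prove two statements. The first is $\liminf\Delta\ge0$. The second is $\liminf(\|Jx'-Jy'\|-\|Jx-Jy\|)\ge0$ when also $\Delta\to0$. Below, $o(1)$ refers to this sequence.

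Fix $s,t\in(0,1)$ and take $\varrho$ from (2.2) for the radius $R+1$. The map $S_t\eta=S(t\eta)/t$ is nonexpansive and fixes $0$. The vectors $S_ty$ and $(y'-tS_ty)/(1-t)$ have norm at most $\|y'\|+o(1)$, and their combination with weights $t$ and $1-t$ is $y'$. By (2.1), $S_ty=y'+o(1)$.

For $\|\eta\|\le R+1$ we have $\|x'-tS_t\eta\|\le\|x-t\eta\|+o(1)$. Squaring and using (2.2) gives

$$\langle S_t\eta,Jx'\rangle\ge\langle\eta,Jx\rangle-\varrho(t)-o(1). \tag{2.3}$$

Taking $\eta=y$ and then letting $t\to0$ proves the first statement.

Now let $\Delta\to0$. Choose a unit vector $e$ with $\langle e,Jx-Jy\rangle=\|Jx-Jy\|$, and define $e'$ by $y'+se'=S_t(y+se)$. Then $\|e'\|\le1+o(1)$, and (2.3) yields

$$\langle e',Jx'\rangle\ge\langle e,Jx\rangle-\varrho(t)/s-o(1).$$

Since $\|y'+se'\|\le\|y+se\|$, inequality (2.2) also yields $\langle e',Jy'\rangle\le\langle e,Jy\rangle+\varrho(s)+o(1)$. Subtracting,

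$$\|Jx'-Jy'\|\ge\|Jx-Jy\|-\varrho(t)/s-\varrho(s)-o(1).$$

Let $t\to0$ and then $s\to0$. ∎

A *Weyl sequence* is a sequence $\{c^m\}$ of finitely supported probability vectors on $\mathbb Z$ such that $\sum_jc^m_j\zeta^j\to0$ for all $\zeta\in\mathbb T\setminus\{1\}$. Parseval's identity and dominated convergence give $\max_jc^m_j\to0$. We call a bounded sequence $\{h_j\}_{j\in\mathbb Z}$ in a Banach space *ergodic* if $\sum_jc^m_jh_j$ converges in norm for every Weyl sequence. Interlacing two Weyl sequences shows that the limit $\bar h$ is always the same.

## 3. Convergence of Halpern-type iterations

**Assumption 3.1.**

(i) *$C\subset E$ is closed and convex, $T:C\to C$ is nonexpansive, $F(T)\neq\emptyset$, $u\in C$ and $z=Qu$.*

(ii) *$\{\beta_n\}\subset[0,1)$ satisfies $\sum\beta_n=\infty$ and (R).*

(iii) *At least one of the following holds:*

- (a) *$E$ has negative type;*
- (b) *$E^*$ has negative type and $C=E$;*
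- (c) *$\beta_n\le\beta_n'\le c\beta_n$ for some nonincreasing sequence $\{\beta'_n\}$ and some constant $c$.*

For Lemmas 3.1–3.4 we suppose that Assumption 3.1 holds and translate so that $z=0$. We fix a bounded sequence $\{x_n\}\subset C$ and intervals $I_m$ such that

$$\min I_m\to\infty,\qquad\beta(I_m)\to b\in(0,1],\qquad\sum_{n\in I_m}\|x_{n+1}-Tx_n\|\le D. \tag{3.1}$$

Set $x_n=x_1$ for $n\le0$.

For each $K\ge1$, cut $I_m$ into $K$ consecutive blocks, each of mass $b/K+o(1)$ as $m\to\infty$. This is possible because $\beta_n\to0$. For $k\in I_m$, let $k^-$ be the first index of its block and $k^+$ the first index after that block. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For bounded $F=F(K,m,k)$ define the mean

$$\mathbb MF=\lim_{K\to\mathcal U}\ \lim_{m\to\mathcal U}\ \frac1{\beta(I_m)}\sum_{k\in I_m}\beta_kF(K,m,k).$$

Means of vectors in reflexive spaces are taken weakly. We write $\mathbb M_l$ for a second copy of $\mathbb M$ with running index $l$; the variables $K,m,k$ are held fixed while it is evaluated. The mean has four properties.

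**(M1)** $\mathbb Ma_{k^+}=\mathbb Ma_{k^-}$ for every bounded real sequence. Indeed, the difference telescopes to $O(1/K)$.

**(M2)** For fixed $j\in\mathbb Z$, the indicator of $k+j\notin[k^-,k^+]$ has mean zero, since $\beta_n\to0$.

**(M3)** For fixed $\ell\ge0$, the bounded quantity

$$d_k^\ell=\max_{k^-\le n\le n'\le k^++\ell}\|x_{n'}-T^{n'-n}x_n\|$$

has mean zero. Indeed, for large $m$ and $k$ outside the last block, it is at most the sum of $\|x_{n+1}-Tx_n\|$ over two adjacent blocks. By (3.1) its average is $O(1/K)$. Together with (M2), this gives

$$\mathbb M\|x_{k+i'}-T^{i'-i}x_{k+i}\|=0\qquad\text{for fixed integers }i\le i'. \tag{3.2}$$

**(M4)** Fix $K$, $j$ and the position of a block, and draw $k$ from that block with probability proportional to $\beta_k$. By (R), the laws of $j+k^+-k$ form a Weyl sequence as $m\to\infty$. So do the laws of $j+k^--k$.

An *array* is a bounded family of real numbers $A_n$, $k^-\le n\le k^+$, which may also depend on $K,m,k$. It is *almost increasing* if

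$$\mathbb M\max_{k^-\le n\le n'\le k^+}(A_n-A_{n'})=0.$$

It is *almost decreasing* if $-A$ is almost increasing. It is *almost monotone* if it has one of these two properties, and *almost constant* if it has both.

**Lemma 3.1.** *Let $\{h_j\}$ be ergodic in a Banach space $V$, let $\{g_n\}\subset V^*$ be bounded, and fix $j\in\mathbb Z$. If $A_n=\langle h_{j+n-k},g_n\rangle$ is almost monotone, then it is almost constant, and*

$$\mathbb M\langle h_{j+i},g_{k+i}\rangle=\mathbb M\langle\bar h,g_{k^+}\rangle\qquad\text{for all }i\in\mathbb Z.$$

*In particular, a bounded real sequence that is almost monotone is almost constant.*

*Proof.* The vectors $g_{k^\pm}$ are constant on each block. Hence (M4) gives $\mathbb MA_{k^\pm}=\mathbb M\langle\bar h,g_{k^\pm}\rangle$, and these two numbers agree by (M1).

We may suppose that $A$ is almost increasing. Put $\omega_k=\max_{n\le n'}(A_n-A_{n'})$. Every $A_n$ lies between $A_{k^-}-\omega_k$ and $A_{k^+}+\omega_k$, so the oscillation of $A$ has mean zero. By (M2), $\mathbb MA_{k+i}=\mathbb MA_{k^+}$, which is the stated identity. For the last assertion take $V=\mathbb R$ and $h_j=1$. ∎

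**Lemma 3.2.** *Let $\{w_n\}$ be bounded in a space of negative type, and suppose that $\|w_n-w_{n+\ell}\|$ is almost constant for each $\ell\ge1$. For $s\ge0$ put $h_j^s=\mathbb M\Phi(sw_{k+j})$.*

(i) *The sequence $\{h^s_j\}_j$ is ergodic.*

(ii) *If the array $\mathbb M_l\exp(-s\|w_n-w_{l+j+n-k}\|)$ is almost monotone for every $j$, then $h_j^s$ does not depend on $j$.*

*Proof.* By the hypothesis and (M2), $\mathbb M\langle\Phi(sw_{k+i}),\Phi(sw_{k+j})\rangle$ depends only on $i-j$. It is positive definite. Herglotz's theorem gives a probability measure $\sigma$ on $\mathbb T$ such that, for finitely supported real $\{a_j\}$,

$$\Big\|\sum_ja_jh_j^s\Big\|^2\le\mathbb M\Big\|\sum_ja_j\Phi(sw_{k+j})\Big\|^2=\int\Big|\sum_ja_j\zeta^j\Big|^2d\sigma(\zeta).$$

For a Weyl sequence, $\sum_jc^m_j\zeta^j$ converges in $L_2(\sigma)$ to the indicator of $\{1\}$. Taking $a=c^m-c^{m'}$ proves (i).

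The array in (ii) equals $\langle h^s_{j+n-k},\Phi(sw_n)\rangle$. By Lemma 3.1, $\langle h^s_{j+i},h^s_i\rangle$ has the same value for all $i,j$. Expanding the square gives $\|h^s_i-h^s_j\|^2=0$. ∎

**Lemma 3.3.** *In cases (a) and (b), $\mathbb M\langle u,Jx_{k+1}\rangle\le0$.*

*Proof.* Put $f_j=\mathbb MJx_{k+j}$. For any $\eta>0$, Lemma 2.2 and (3.2) give

$$\langle u,f_{j+1}\rangle\le\eta+\mathbb M\psi(x_{k+j})-\mathbb M\psi(x_{k+j+1}).$$

Averaging over $j$ shows that it suffices to prove that $f_j$ is independent of $j$.

Below, $k^-\le n\le n'\le k^+$ and $S=T^{n'-n}$. For fixed $j$ we write $i=j+n-k$ and $i'=j+n'-k$.

*Case (a).* Take $w_n=x_n$. We have $\|x_{n'}-x_{n'+\ell}\|\le\|x_n-x_{n+\ell}\|+2d^\ell_k$, so these distances are almost constant by Lemma 3.1. Moreover,

$$\|x_{n'}-x_{l+i'}\|\le\|x_n-x_{l+i}\|+d_k^0+\|x_{l+i'}-Sx_{l+i}\|.$$

The last term vanishes under $\mathbb M_l$ by (3.2). Thus the array in Lemma 3.2(ii) decreases by at most $sd_k^0$, and that lemma applies.

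It follows that $\mathbb M\exp(-s\|x_{k+j}-y\|)$ is independent of $j$ for all $y\in E$ and $s\ge0$. On a compact interval, $t^2$ is a uniform limit of polynomials in $e^{-t}$. Hence $\mathbb M\|x_{k+j}-y\|^2$ is independent of $j$. Differentiating at $y=0$, as (2.2) permits, shows that $f_j$ is independent of $j$.

*Case (b).* Take $w_n=Jx_n$. We proceed in three steps.

*Step 1: the sequences $\{h_j^s\}$ are ergodic.* Since $S0=0$, property (M3) shows that $\|x_{n+\ell}\|$ is almost decreasing for each $\ell\ge0$. It is therefore almost constant. Apply Lemma 2.5 to

$$(x,y,x',y')=(x_n,x_{n+\ell},x_{n'},x_{n'+\ell}).$$

The maximum of $\delta$ over $n\le n'$ has mean zero. By part (i), $\langle x_{n+\ell},Jx_n\rangle$ is almost increasing, hence almost constant. So the maximum of $|\Delta|$ also has mean zero. By part (ii), $\|w_n-w_{n+\ell}\|$ is almost increasing, hence almost constant. Lemma 3.2(i) now applies.

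*Step 2: the sequence $\{f_j\}$ is ergodic.* Since $E^*$ is uniformly smooth, $\|w+LJe\|-L\to\langle e,w\rangle$ as $L\to\infty$, uniformly for $\|e\|=1$ and bounded $w$. Given $\varepsilon>0$, polynomial approximation therefore yields $L$ and finitely many coefficients $a_0,a_1,\dots$ such that

$$\Big|\langle e,w_n\rangle-\sum_sa_s\langle\Phi(-sLJe),\Phi(sw_n)\rangle\Big|\le\varepsilon$$

for all $n$ and all unit vectors $e$. For finitely supported probability vectors $c,c'$ this implies

$$\Big\|\sum_j(c_j-c'_j)f_j\Big\|\le2\varepsilon+\sum_s|a_s|\,\Big\|\sum_j(c_j-c_j')h^s_j\Big\|. \tag{3.3}$$

The claim follows from Step 1.

*Step 3: comparison with the distant future.* Fix $j$ and apply Lemma 2.5 to

$$(x,y,x',y')=(x_{l+i},x_n,x_{l+i'},x_{n'}).$$

The two terms of $\delta$ that involve $l$ vanish under $\mathbb M_l$, by (3.2) and the almost constancy of the norms. The other two are controlled as in Step 1. Thus $\mathbb M\max_{n\le n'}\mathbb M_l\delta=0$. Also,

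$$\mathbb M_l\Delta=\langle x_{n'},f_{i'}\rangle-\langle x_n,f_i\rangle.$$

By Lemma 2.5(i), the array $\langle x_n,f_{j+n-k}\rangle$ is almost increasing. By Step 2 and Lemma 3.1, it is almost constant. Lemma 2.5(i) also gives $|\Delta|\le\Delta+2\varepsilon+2N\delta$. Since $\varepsilon$ is arbitrary, we obtain

$$\mathbb M\max_{n\le n'}\mathbb M_l|\Delta|=0.$$

Now Lemma 2.5(ii) gives

$$\mathbb M_le^{-s\|w_{n'}-w_{l+i'}\|}\le\mathbb M_le^{-s\|w_n-w_{l+i}\|}+s\varepsilon+sN\,\mathbb M_l(\delta+|\Delta|).$$

So the array in Lemma 3.2(ii) is almost decreasing, and $h^s_j$ is independent of $j$. By (3.3), applied to point masses, so is $f_j$. ∎

Case (c) uses asymptotic centers and the almost periodicity of compact orbits, an idea familiar from [6].

**Lemma 3.4.** *In case (c), $\mathbb M\langle u,Jx_{k+1}\rangle\le0$.*

*Proof.* For a bounded sequence $a_n\ge0$ and $j\ge0$, the monotonicity of $\{\beta_n'\}$ gives

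$$\sum_{k\in I}\beta_ka_{k+j}\le c\sum_{k\in I}\beta_ka_k+2j\|a\|_\infty\beta'_{\min I}.$$

Hence

$$\mathbb Ma_{k+j}\le c\,\mathbb Ma_k. \tag{3.4}$$

Fix $t>0$. For $j\ge0$ let $p_j$ be the unique minimizer over $C$ of

$$\varphi_j(y)=t\,\mathbb M\|x_{k+j}-y\|^2+\|y\|^2,$$

and put $\mu_j=\varphi_j(p_j)$. Comparison with $y=0$ gives $\|p_j\|^2\le t\sup_n\|x_n\|^2$. By (3.2), $\varphi_{j+1}(Ty)\le\varphi_j(y)$, so $\mu_j$ decreases to a limit $\mu_\infty$. By the uniform convexity of $\|\cdot\|^2$, for $y\in C$,

$$\varphi_j(y)-\mu_j\to0\quad\text{forces}\quad\|y-p_j\|\to0,\quad\text{uniformly in }j. \tag{3.5}$$

We first show that $\{p_j\}$ is relatively compact. Suppose that $p_j\rightharpoonup y$ along a subsequence. Convexity and (3.4) give

$$\varphi_j(y)-\mu_j\le2tc\,\mathbb M|\langle p_j-y,J(y-x_k)\rangle|+2|\langle p_j-y,Jy\rangle|.$$

On the weakly continuous functions on a large ball of $E^*$, the functional $F\mapsto\mathbb MF(J(y-x_k))$ is integration against a probability measure. The right side therefore tends to zero by dominated convergence. By (3.5), the subsequence converges in norm.

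Choose $j_i\to\infty$ with $p_{j_i}\to y$. For each $n$ we have $\varphi_{j_i+n}(T^ny)\le\varphi_{j_i}(y)\to\mu_\infty$, so $T^ny=\lim_ip_{j_i+n}$ by (3.5). Hence the orbit of $y$ has compact closure $Y$.

Let $F$ be Lipschitz on $Y$. Since $T$ is nonexpansive, the translates of $n\mapsto F(T^ny)$ form a totally bounded set in $\ell_\infty$. By Fréchet's theorem [8], this sequence is the sum of a null sequence and a uniform limit of trigonometric polynomials. Its averages along any Weyl sequence on the nonnegative integers therefore tend to its Cesàro mean. That mean is $\int F\,d\nu$ for a $T$-invariant probability measure $\nu$ on $Y$. By the Arzelà–Ascoli theorem, the convergence is uniform over the functions $F=\|x-\cdot\|^2$ with $x$ in a bounded set.

Put $G(x)=\int\|x-y'\|^2d\nu(y')$. Then $G(Tx)\le G(x)$, so $G(x_n)$ is almost decreasing by (M3), and hence almost constant. Using (M2)–(M4), for fixed $j\ge0$ we get

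$$\mathbb M\|x_{k+j}-y\|^2\ge\mathbb M\|x_{k^+}-T^{\max\{k^+-k-j,\,0\}}y\|^2=\mathbb MG(x_{k^+})=\mathbb MG(x_k).$$

The map $y'\mapsto\{\|x_k-y'\|^2\}_k$ is continuous from $Y$ to $\ell_\infty$, so $\mathbb M$ commutes with the integral. Since $\|y\|\ge\|y'\|$ on $Y$, it follows that $\varphi_j(y)\ge\int\varphi_0\,d\nu$. Letting $j=j_i\to\infty$ gives

$$\mu_\infty\ge\int\varphi_0\,d\nu\ge\mu_0\ge\mu_\infty.$$

Thus $\nu$ is the point mass at $p=p_0$, and its invariance gives $Tp=p$. Also $\varphi_1(p)\le\mu_0=\mu_1$, so $p$ minimizes $\varphi_1$. The optimality condition in the direction $u-p$ reads

$$t\,\mathbb M\langle u-p,J(x_{k+1}-p)\rangle\le\langle u,Jp\rangle-\|p\|^2.$$

The right side is nonpositive by Lemma 2.2. Divide by $t$ and let $t\to0$, so that $p\to0$. ∎

We can now prove convergence. We allow $Tx_n$ to be replaced by another point $\tilde x_n$, provided the error is compensated by progress towards $z$. Halpern's iteration is the case $\tilde x_n=Tx_n$.

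**Theorem 3.1.** *Let Assumption 3.1 hold. Let $x_1,\tilde x_n\in C$ and $x_{n+1}=\beta_nu+(1-\beta_n)\tilde x_n$, and put $r_n=\|x_n-Tx_n\|$. Suppose that*

$$\|\tilde x_n-z\|\le\|x_n-z\|,\qquad\|\tilde x_n-Tx_n\|\le r_n,$$

*and that for each $\varepsilon>0$ there is $L_\varepsilon>0$ with*

$$\|\tilde x_n-Tx_n\|\le L_\varepsilon\big(\|x_n-z\|-\|\tilde x_n-z\|\big)\quad\text{whenever }r_n\ge\varepsilon. \tag{3.6}$$

*Then $x_n\to z$ strongly.*

*Proof.* Take $z=0$ and $R=\max\{\|u\|,\|x_1\|\}$, so that $\|x_n\|\le R$. Put $e_n=\|x_{n+1}-Tx_n\|$ and $b_n=\langle u,Jx_{n+1}\rangle$. The subgradient inequality gives

$$\|x_{n+1}\|^2\le(1-\beta_n)\|x_n\|^2+2\beta_nb_n. \tag{3.7}$$

All intervals below have mass at most $1$. For any $D,\eta'>0$ and all sufficiently late intervals $I$,

$$\sum_{n\in I}e_n\le D\quad\Longrightarrow\quad\sum_{n\in I}\beta_nb_n\le\eta'. \tag{3.8}$$

Otherwise, since $\{b_n\}$ is bounded, a subsequence of the offending intervals would satisfy (3.1) and have $\mathbb Mb_k>0$. This contradicts Lemma 3.3 or Lemma 3.4.

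Fix $\eta>0$, take $N$ from Lemma 2.2, and put $\varepsilon=\eta/(16N)$. We have $e_n\le2R\beta_n+\|\tilde x_n-Tx_n\|$, and therefore

$$r_{n+1}\le r_n+2e_n\le3r_n+4R\beta_n. \tag{3.9}$$

Since $\|x_{n+1}\|\le\|\tilde x_n\|+R\beta_n$, the sum of $\|x_n\|-\|\tilde x_n\|$ over $I$ is at most $2R$. By (3.6),

$$\sum_{n\in I,\ r_n\ge\varepsilon}e_n\le D:=2R(1+L_\varepsilon).$$

For large $n$, (3.9) shows that $r_n<\varepsilon$ implies $r_{n+1}\le4\varepsilon$. The positive increments of $\max\{r_n,4\varepsilon\}$ on a late interval $I$ therefore sum to at most $2D$. Its total variation on $I$ is at most $4D+2R$. Averaging over levels, we find $\tau\in[4\varepsilon,5\varepsilon]$ that $\{r_n\}$ crosses at most $P=(4D+2R)/\varepsilon$ times on $I$.

The indices in $I$ with $r_n>\tau$ form at most $P+1$ intervals. To each of these, (3.8) applies with $\eta'=\eta/(P+1)$. At every other late index, $r_{n+1}\le16\varepsilon$, so Lemma 2.2 with $x=x'=x_{n+1}$ gives $b_n\le2\eta$. Hence $\sum_{n\in I}\beta_nb_n\le3\eta$ for all sufficiently late $I$. Lemma 2.3 and (3.7) finish the proof. ∎

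**Theorem 3.2.** *Let $\{\beta_n\}\subset[0,1)$. Let $E$ be a real Hilbert space of dimension at least two, or $L_p[0,1]$ with $1<p<\infty$. The following are equivalent.*

(i) *For every nonexpansive $T:E\to E$ with $F(T)\ne\emptyset$ and all $u,x_1\in E$, iteration (1.2) converges strongly to a fixed point.*

(ii) *The same holds for every rotation $T$ of the Euclidean plane about the origin.*

(iii) *$\sum\beta_n=\infty$ and (R) holds.*

*The limit is then $Qu$.*

*Proof.* (i)⇒(ii). In Hilbert space, compose the rotation with the orthogonal projection onto a plane. In $L_p[0,1]$, translations modulo $1$ are isometries. They act as rotations on the span of $\cos2\pi t$ and $\sin2\pi t$, and we choose $u,x_1$ in that span.

(ii)⇒(iii). Identify the plane with $\mathbb C$. Taking $T=-I$, $u=0$ and $x_1=1$ gives $\prod(1-\beta_n)=0$, so $\sum\beta_n=\infty$. Taking $Tx=\bar\zeta x$ with $\zeta\neq1$, $u=1$ and $x_1=0$ gives $\zeta^nx_{n+1}=s_n(\zeta)$. The only fixed point is $0$, so Remark 2.1 yields (R).

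(iii)⇒(i). By Lemma 2.4, $E$ or $E^*$ has negative type. Apply Theorem 3.1 with $\tilde x_n=Tx_n$. ∎

**Corollary 3.1.** *Let $\{\beta_n\}\subset[0,1)$ satisfy (c). Then $\sum\beta_n=\infty$ and (R) are together necessary and sufficient for (1.2) to converge strongly to a fixed point, from all $u,x_1$ in the domain, for every nonexpansive self-map with a fixed point of every closed convex subset of every uniformly convex and uniformly smooth Banach space.*

*Proof.* Theorem 3.1 gives sufficiency. Necessity follows from Theorem 3.2, because the class contains the Euclidean plane. ∎

We return to the scheme (1.5). The hypotheses of [7] imply the following.

**Assumption 3.2.**

(i) *$E$ is uniformly convex and $q$-uniformly smooth with constant $\kappa_q$. The operator $B$ is $m$-accretive, $(A+B)^{-1}0\ne\emptyset$, and $\langle Ax-Ay,J_q(x-y)\rangle\ge\alpha\|Ax-Ay\|^q$ for some $\alpha>0$, where $J_q$ is the generalized duality map.*

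(ii) *$\{\beta_n\}\subset(0,1)$ satisfies (1.3).*

(iii) *$\inf_n\lambda_n>0$ and $\lambda_n<\lambda_*:=(\alpha q/\kappa_q)^{1/(q-1)}$.*

(iv) *$\{\gamma_n\}\subset(0,1)$ tends to zero, and $\{\theta_n\}\subset(0,1]$ is nondecreasing.*

(v) *$\alpha_n\ge0$ and $\sum\alpha_n\|x_n-x_{n-1}\|<\infty$.*

**Theorem 3.3.** *Let Assumption 3.2 and (R) hold. Suppose that $E$ or $E^*$ has negative type, or that (c) holds. Then (1.5) converges strongly to a solution of (1.1).*

*Conversely, let $\{\beta_n\}\subset(0,1)$ satisfy (1.3) but not (R). Then there are data in the Euclidean plane that satisfy all the hypotheses of [7] and for which (1.5) does not converge to a solution.*

*Proof.* Write $J^B_\lambda=(I+\lambda B)^{-1}$ and $W_\lambda=J_\lambda^B(I-\lambda A)$. For $0<\lambda\le\lambda_*$, the maps $I-\lambda A$ and $W_\lambda$ are nonexpansive, and $F(W_\lambda)=(A+B)^{-1}0$; see [13]. Put $T=W_{\lambda_*}$, $z=Qu$ and

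$$\rho_n=\theta_n(1-\gamma_n),\qquad\hat\beta_n=\rho_n\beta_n,\qquad t_n=\frac{\rho_n(1-\beta_n)}{1-\hat\beta_n},\qquad\mu_n=\frac{\lambda_n}{\lambda_*}.$$

The sequence $\rho_n$ is positive and has a positive limit. Hence $\{\hat\beta_n\}$ inherits (1.3), (R) and, when it is assumed, (c). Also $t_n,\mu_n\in[c_0,1]$ for some $c_0>0$.

The map

$$\Psi_nx=\hat\beta_nu+(1-\hat\beta_n)\big((1-t_n)x+t_nW_{\lambda_n}x\big)$$

is $(1-\hat\beta_n)$-Lipschitz, and (1.5) gives $\|x_{n+1}-\Psi_nx_n\|\le\alpha_n\|x_n-x_{n-1}\|$. By Lemma 2.3, summable errors change the trajectory by a null sequence. We may therefore assume that $x_{n+1}=\Psi_nx_n$. This sequence is bounded.

We check the hypotheses of Theorem 3.1. Drop the index $n$, and write $W=W_\lambda$ and $\tilde x=(1-t)x+tWx$. Clearly $\|\tilde x-z\|\le\|x-z\|$. The resolvent identity gives $Tx=J^B_\lambda(\mu x-\lambda Ax+(1-\mu)Tx)$, so $\|Wx-Tx\|\le(1-\mu)r$. Therefore

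$$\|x-Wx\|\ge\mu r,\qquad\|\tilde x-Tx\|\le(1-t\mu)r. \tag{3.10}$$

It remains to prove (3.6). Suppose that $r\ge\varepsilon$, and put

$$a=x-z,\qquad a_*=a-\lambda_*(Ax-Az),\qquad a_\mu=(1-\mu)a+\mu a_*,\qquad d=Wx-z.$$

Then $\|d\|\le\|a_\mu\|\le\|a\|$ and $\|a_*\|\le\|a\|$. The accretivity of $B$ gives $\|d\|\le\|(a_\mu+d)/2\|$. Since $\|a-d\|\ge\mu\varepsilon$, either $\|a-a_*\|\ge\varepsilon/2$ or $\|a_\mu-d\|\ge c_0\varepsilon/2$. In both cases (2.1) yields $\|d\|\le\|a\|-\delta_1(1-\mu)$, with $\delta_1>0$ independent of $n$.

Now estimate $\tilde x-z=(1-t)a+td$ once by the triangle inequality and once by (2.1). This gives

$$\|x-z\|-\|\tilde x-z\|\ge\delta_2\max\{1-\mu,1-t\}\ge\tfrac12\delta_2(1-t\mu),$$

with $\delta_2>0$ independent of $n$. Since $r$ is bounded, this and (3.10) prove (3.6). Theorem 3.1 gives $x_n\to z$.

For the converse, choose $\zeta\neq1$ with $s_n(\zeta)\not\to0$. In $\mathbb C$ take $Ax=(1-\bar\zeta)x$ and $B=0$. Here $q=2$, $\kappa_2=1$, $\alpha=1/2$ and $\lambda_*=1$, and $0$ is the only solution. Take

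$$\lambda_n=\theta_n=1-2^{-n},\qquad\gamma_n=2^{-n},\qquad\alpha_n=0,\qquad u=1,\qquad x_1=0. \tag{3.11}$$

The bounded sequence $x'_{n+1}=\bar\zeta^{\,n}s_n(\zeta)$ satisfies $|x'_{n+1}-\Psi_nx_n'|=O(2^{-n})$. By Lemma 2.3, $x_n-x_n'\to0$. Hence $x_n\not\to0$. ∎

## 4. Illustration

Summation by parts shows that (1.3) and (1.4) imply (R). The examples below lie outside (1.4), so Theorem 1.1 does not decide them.

**Example 4.1.** Let $\beta_n=(2+(-1)^n)/(2n+2)$. Then

$$s_n(-1)-\tfrac12=(1-\beta_n)\big(s_{n-1}(-1)-\tfrac12\big)+\frac{3(-1)^n}{4n+4},$$

so $s_n(-1)\to1/2$ by Lemma 2.3. Take $E=\mathbb R$, $Ax=2x$, $B=0$ and the parameters (3.11). The iterates of (1.5) have the cluster points $\pm1/2$, although the only solution is $0$. This is the kind of obstruction found in [20]. The proof in [7] breaks down where it concludes that $Ay_{n_k}\to Az$, a step that needs $\lambda_n$ to stay away from $\lambda_*$.

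**Example 4.2.** Let $\beta_n=(2+(-1)^n\cos\sqrt n)/(2n+2)$. For $\zeta\ne1$, the partial sums of $(2+(-1)^k\cos\sqrt k)\zeta^k$ are $O(\sqrt n)$. This follows from summation by parts if $\zeta\ne-1$, and from comparison with an integral if $\zeta=-1$. Hence $\sum\beta_k\zeta^k$ converges and (R) holds. Condition (c) holds too, so Corollary 3.1 applies. Condition (1.4) fails because $\sum_{k=n}^{2n}|\beta_{k+1}-\beta_k|$ does not tend to zero.

**Example 4.3.** Use the anchor only at times $n_1<n_2<\cdots$, with $\beta_{n_j}=1/(j+1)$ and $\beta_n=0$ otherwise. Then $s_{n_j}(\zeta)=\frac1{j+1}\sum_{i\le j}\zeta^{n_i}$. For $n_j=\lfloor j^{3/2}\rfloor$, these averages tend to zero for every $\zeta\ne1$; see [2]. For $n_j=j^2$, they do not tend to zero when $\zeta$ is a primitive fourth root of unity.

**Table 1.** Behavior of (1.2) for four sequences that satisfy (1.3).

| Parameters | (R) | Outcome |
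|---|---|---|
| $(2+(-1)^n)/(2n+2)$ | fails | can diverge in $\mathbb R$ |
| $(2+(-1)^n\cos\sqrt n)/(2n+2)$ | holds | converges in all uniformly convex, uniformly smooth spaces |
| anchor at times $j^2$ | fails | can diverge in $\mathbb R^2$ |
| anchor at times $\lfloor j^{3/2}\rfloor$ | holds | converges for self-maps of Hilbert spaces and of $L_p(\mu)$, $1<p<\infty$ |

## 5. Conclusions

In Hilbert spaces of dimension at least two and in $L_p[0,1]$, $1<p<\infty$, a parameter sequence works for all nonexpansive self-maps of the space with a fixed point as soon as it works for plane rotations. The resulting condition (R) is also exactly what must be added to the hypotheses of [7] to make their theorem valid over this class of spaces.

We have not determined whether Assumption 3.1(iii) can be dropped. In particular, proper convex subsets of $L_p$ with $p>2$ are covered only under (c). In $\ell_p$ with $1<p<\infty$ and $p\ne2$, we have proved that our conditions are sufficient, and we do not claim that they are necessary.
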